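# Exact Conditions for Nonlinear Scaling-based Control Lyapunov-barrier Functions at Any Relative Degree Above One, for Linear Systems with Matched Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyon and Park built a control Lyapunov-barrier function (CLBF) for a planar system with one constraint of relative degree 2 by multiplying a quadratic control Lyapunov function (CLF) by a sigmoid. We determine when such a scaling works in any dimension. The plant is a stabilizable linear system with matched nonlinearities and unbounded inputs. A linear output of relative degree at least 2 is confined to an open set, which need not be convex. We give two conditions under which every compact set of states with outputs in a prescribed compact set lies in the safe sublevel set of a scaled CLF: a rank test in the open right half-plane, and the existence of a safe, stable linear flow in the output space. The design uses one Lyapunov equation and one Riccati equation. Both conditions are also necessary if the closure of the safe output set contains no line through the origin. For right-invertible systems and star-shaped sets of this kind, scaling covers every compact set of safe states exactly when there is no zero in the open right half-plane. One CLF serves for all these sets exactly when the relative degree is 2 and all zeros lie in the open left half-plane.

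## I. Introduction

A control Lyapunov-barrier function (CLBF) expresses stability and safety through one decrease condition [2]. A controller based on it has a single inequality to satisfy, so no conflict between a control Lyapunov function (CLF) and a control barrier function (CBF) has to be resolved online. The difficulty is to find such a function, particularly when the input does not enter the first derivative of the constraint.

Pyon and Park [1] proposed to multiply a quadratic CLF by a factor that is large on the unsafe set. Their main theorem shows that $W=(1+\theta\sigma(x_1))V(x)-k$, with a logistic $\sigma$, is a weak CLBF for a planar system with the constraint $x_1>d$. Their guaranteed set of initial states keeps a margin from the constraint, and this margin grows with the level of $V$ to be covered. They leave higher orders open.

In this paper we settle the higher-order problem for stabilizable linear systems with matched nonlinearities, unbounded inputs, and constraints on a linear output of relative degree at least 2. Theorem 1 gives two conditions under which a function of the same form, with a smooth step as $\sigma$, covers arbitrarily large compact sets. The number of constraints is unrestricted, mixed relative degrees and zero dynamics are allowed, and the margin can be arbitrarily small. If the closure of the safe output set contains no line through the origin, the conditions are also necessary, even among all $C^1$ functions of the output and a quadratic CLF that have positive derivative in the latter. Under the same hypothesis, Theorem 2 decides when the CLF can be prescribed in advance, as it is in [1]. This explains what is special about relative degree 2.

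Among related works, Wang and Krstić [3] are the closest in form. For a general nonlinear system with a given CLF $V$ and CBF $h$, they characterize the monotone functions of $(V,h)$ that are CLBFs by a pointwise condition on a scalar weight. We treat a narrower class of plants, but need no CBF and decide existence from the system data. Han and Wang [4] scale a reciprocal barrier to obtain safety, without stabilization. Mestres et al. [5] characterize the stabilizing linear gains that satisfy high-order CBF inequalities for affine constraints. Backstepping [6], [7] yields certificates at high relative degree by a recursion, and these are not scalings of a quadratic CLF.

The role of zeros is known. Saberi, Han and Stoorvogel [8] showed that semiglobal stabilization under bounded convex right-invertible constraints is possible exactly when no zero lies in the open right half-plane, and [9] treats constraints that are not right invertible. Our rank test is a condition of that type. The Riccati limit we use is the perfect regulation property of cheap control [10], [11]. What is new is the resulting scaled certificate, the exact condition on the shape of the constraint, and the converse statements for such certificates.

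*Notations.* We write $L_FW=\nabla W^\top F$ and $L_GW=\nabla W^\top G$. The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $q^*$ is the conjugate transpose. Subspaces are complexified when complex scalars occur. For a set $\mathcal Y$, $C^{-1}\mathcal Y=\{x:Cx\in\mathcal Y\}$. Star-shaped means star-shaped about the origin.

## II. Main Result: Nonlinear Scaling-based CLBF Design for Higher Relative Degree

### A. Problem Formulation

Consider the system

$$\dot x=Ax+B\big(f(x)+g(x)u\big)=:F(x)+G(x)u,\qquad y=Cx, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^p$ and $y\in\mathbb R^m$. The following two assumptions are in force throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $B$ has full column rank, $C$ has full row rank, and $CB=0$. The maps $f$ and $g$ are locally Lipschitz, and $g(x)$ is invertible for every $x$. □

**Assumption 2.** For an open set $\mathcal S\subsetneq\mathbb R^m$ containing the origin, the unsafe set is

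$$\mathcal D=\{x:Cx\notin\mathcal S\}. \tag{2}$$

□

The identity $CB=0$ says that the relative degree is at least 2. We call $\mathcal S$ *line-free* if its closure contains no line through the origin. Bounded sets, half-lines and shifted orthants are line-free.

For $P=P^\top>0$, let $\mathcal N:=\ker B^\top P$. The function $V(x)=x^\top Px$ is a *quadratic CLF* if $x^\top PAx<0$ on $\mathcal N\setminus\{0\}$. This is the usual CLF condition for (1).

**Definition 1** (Weak CLBF, [1]). Let $\mathcal X$ be compact and contain the origin. A proper, lower-bounded $C^1$ function $W$ is a *weak CLBF on $\mathcal X$* if it is positive on $\mathcal D\cap\mathcal X$, is nonpositive somewhere in $\mathcal X$, and satisfies $L_FW<0$ at the points of $\mathcal X\setminus(\mathcal D\cup\{0\})$ where $L_GW=0$. □

A trajectory may leave $\mathcal X$, so a safety guarantee needs the decrease condition on the whole sublevel set. We state this requirement for the class

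$$W(x)=\Phi\big(Cx,V(x)\big),\qquad \Phi\in C^1(\mathbb R^m\times\mathbb R),\quad \partial\Phi/\partial v>0, \tag{3}$$

where $V$ is a quadratic CLF and $v$ is the last argument of $\Phi$. The class contains all positive $C^1$ output scalings of $V$, and all sums of $V$ and a $C^1$ function of $y$.

**Definition 2** (Certified set). Let $\mathcal U:=\{x\in\mathbb R^n:W(x)\le0\}$. A function (3) *certifies* a set $\mathcal K$ if

$$W(x)>0\quad\forall x\in\mathcal D, \tag{4a}$$

$$L_FW(x)<0\quad\forall x\in\mathcal U\setminus\{0\}\text{ with }L_GW(x)=0, \tag{4b}$$

$$W(0)<0,\qquad\mathcal K\subset\mathcal U. \tag{4c}$$

We say that $\mathcal K$ is *certifiable* if some function (3) certifies it. □

Since $\nabla W=C^\top\nabla_y\Phi+2(\partial\Phi/\partial v)Px$ and $CB=0$, every function (3) satisfies

$$L_GW(x)=0\iff x\in\mathcal N,\qquad L_FW(x)=\nabla W(x)^\top Ax\quad\text{on }\mathcal N. \tag{5}$$

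Fix a compact set $\mathcal Y\subset\mathcal S$ of initial outputs with $0\in\mathcal Y$. It may come arbitrarily close to $\partial\mathcal S$. We ask whether every compact subset of $C^{-1}\mathcal Y$ is certifiable. The answer involves two conditions.

- **(Z)** $\ker C\subset(\lambda I-A)\ker C+\operatorname{im}B$ for every $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda>0$.
- **(H)** There is a matrix $M$ with $CM=I$ such that $H:=CAM$ is Hurwitz and $e^{Ht}\mathcal Y\subset\mathcal S$ for all $t\ge0$.

A vector $q\in\mathbb C^n$ annihilates $(\lambda I-A)\ker C+\operatorname{im}B$ exactly when, for some $w$,

$$q^*B=0,\qquad q^*(A-\lambda I)=w^*C. \tag{6}$$

Thus (Z) says that every solution of (6) with $\operatorname{Re}\lambda>0$ has $q\in\operatorname{im}C^\top$.

### B. Nonlinear Scaling-based Design

Suppose that (Z) and (H) hold, and let $\mathcal X\ni0$ be any compact set. As in [1], we look for

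$$W(x)=\big(1+\theta\sigma(Cx)\big)V(x)-k. \tag{7}$$

We first choose $\sigma$ so that it does not increase along $\dot y=Hy$. We then choose $V$ so that it heavily penalizes the deviation $\dot y-Hy$ while staying close to a function of $y$ on $\mathcal X$. The next two lemmas are proved in the Appendix.

**Lemma 1.** Let $H$ be Hurwitz with $e^{Ht}\mathcal Y\subset\mathcal S$ for all $t\ge0$. There is a smooth $\sigma:\mathbb R^m\to[0,1]$ that vanishes on $\mathcal Y$ and near the origin, equals $1$ outside $\mathcal S$, and satisfies $\nabla\sigma(y)^\top Hy\le0$ for all $y$. □

For polyhedra there is a closed formula. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Suppose that $H=-I$, that $\mathcal S=\{y:c_jy>d_j\ \forall j\}$ with finitely many $d_j<0$, and that $c_jy\ge d_j+\delta$ on $\mathcal Y$, where $0<\delta<\min_j|d_j|$. Then

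$$\sigma(y)=1-\prod_j\chi\Big(\frac{c_jy-d_j}{\delta}\Big) \tag{8}$$

has the required properties, because the $j$-th factor varies only where $c_jy<0$.

Next, let $Q>0$ solve $H^\top Q+QH=-I$, and set

$$k:=1+\max_{y\in\mathcal Y}y^\top Qy,\qquad \theta:=\frac{k}{\min_{y\notin\mathcal S}y^\top Qy},\qquad \bar v:=\max\Big\{k,\ 1+\max_{y\in C\mathcal X}y^\top Qy\Big\},$$

$$\ell:=\sup_{0<y^\top Qy\le\bar v}\frac{|\nabla\sigma(y)|}{|y|},\qquad \kappa:=\Big(\|Q\|+\frac{\theta\ell\bar v}{2}\Big)^2. \tag{9}$$

The number $\ell$ is finite because $\sigma$ vanishes near the origin. Put $E:=CA-HC$, so that $\dot y=Hy+Ex$. For $\epsilon>0$, let $\Pi_\epsilon$ be the unique positive definite solution of

$$A^\top\Pi+\Pi A-\epsilon^{-1}\Pi BB^\top\Pi+\kappa E^\top E+\epsilon I=0. \tag{10}$$

It exists because $(A,B)$ is stabilizable.

**Lemma 2.** Let $CM=I$, let $H=CAM$ be Hurwitz, and let $E=CA-HC$.

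(a) Let $\operatorname{Re}\lambda\ge0$, and suppose that every solution of (6) at this $\lambda$ has $q\in\operatorname{im}C^\top$. Then $q^*B=0$ and $q^*(A-\lambda I)=w^*E$ imply $q=0$.

(b) If (Z) holds, then for each fixed $\kappa>0$, $\Pi_\epsilon\to0$ as $\epsilon\to0$. □

Finally, use Lemma 2(b) to pick $\epsilon$ with $x^\top\Pi_\epsilon x\le1$ on $\mathcal X$, and define

$$V(x)=x^\top Px,\qquad P:=C^\top QC+\Pi_\epsilon. \tag{11}$$

For the converse we attach the following matrices to an arbitrary quadratic CLF:

$$\Gamma:=I-B(B^\top PB)^{-1}B^\top P,\qquad\hat A:=\Gamma A,$$

$$Q_P:=(CP^{-1}C^\top)^{-1},\qquad M_P:=P^{-1}C^\top Q_P,\qquad H_P:=CAM_P.$$

Here $\Gamma$ is the $P$-orthogonal projection onto $\mathcal N$ along $\operatorname{im}B$, so $\dot x=\hat Ax$ is the familiar sliding motion on $\mathcal N$. Moreover, $CM_P=I$ and $PM_P=C^\top Q_P$, whence $\operatorname{im}M_P\subset\mathcal N$.

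**Lemma 3.** The matrix $H_P$ and the restriction of $\hat A$ to $\mathcal N$ are Hurwitz. If a function (3) formed with $V$ certifies $\mathcal K$, then

$$Ce^{\hat At}\Gamma x\in\mathcal S\quad\text{and}\quad e^{H_Pt}Cx\in\mathcal S\qquad\forall x\in\mathcal K,\ t\ge0. \tag{12}$$

□

*Proof.* On $\mathcal N\setminus\{0\}$ we have $x^\top P\hat Ax=x^\top PAx<0$. Also $y^\top Q_PH_Py=(M_Py)^\top PA(M_Py)<0$ for $y\ne0$. This proves the first claim.

Since $C\Gamma=C$ and $V(\Gamma x)\le V(x)$, monotonicity of $\Phi$ gives $\Gamma\mathcal K\subset\mathcal U\cap\mathcal N$. On $\mathcal N$ we have $\nabla W^\top B=0$, so $\nabla W^\top\hat Ax=L_FW$. By (4b) and (4c), this is negative wherever $W=0$. Hence $\mathcal U\cap\mathcal N$ is forward invariant under $\dot x=\hat Ax$, and (4a) gives the first inclusion.

For the second, let $U(y):=W(M_Py)$. By (4a), $\{U\le0\}\subset\mathcal S$. The identity $V(x)=V(M_PCx)+V(x-M_PCx)$ gives $U(Cx)\le W(x)$, so $C\mathcal K\subset\{U\le0\}$. Because $PM_P=C^\top Q_P$, we can write $\nabla W(M_Py)=C^\top\zeta$ for some $\zeta$. Then $\nabla U(y)=M_P^\top C^\top\zeta=\zeta$, and by (5),

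$$\nabla U(y)^\top H_Py=\nabla W(M_Py)^\top AM_Py=L_FW(M_Py).$$

This is negative wherever $U=0$. Therefore $\{U\le0\}$ is forward invariant under $\dot y=H_Py$. ∎

The second inclusion in (12) does not follow from the first. The sliding motion may have high order, yet the certificate forces a *first-order* linear flow in the output space to be safe.

We can now state the main result.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and let $\mathcal Y\subset\mathcal S$ be compact with $0\in\mathcal Y$.

(i) Let (Z) and (H) hold. For every compact $\mathcal X\ni0$, the function $V$ in (11) is a quadratic CLF, and $W$ in (7) is a weak CLBF on $\mathcal X$ that certifies $\mathcal X\cap C^{-1}\mathcal Y$. The set $\mathcal U$ is compact, and

$$L_GW(x)=0\ \Longrightarrow\ L_FW(x)\le-\epsilon|x|^2\qquad\forall x\in\mathcal X\cup\mathcal U. \tag{13}$$

The origin is the only stationary point of $W$ in $\mathcal X\cup\mathcal U$.

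(ii) If some set $\mathcal K$ with $C\mathcal K=\mathcal Y$ is certifiable, then (H) holds. If $\mathcal S$ is line-free and every compact subset of $\ker C$ is certifiable, then (Z) holds.

In particular, for line-free $\mathcal S$, every compact subset of $C^{-1}\mathcal Y$ is certifiable if and only if (Z) and (H) hold, and the form (7) then suffices. □

*Proof.* For (i), write $y=Cx$, $e=Ex$, $\Pi=\Pi_\epsilon$ and $s=1+\theta\sigma(y)\ge1$. From

$$V-k\le W\le(1+\theta)V-k, \tag{14}$$

$W$ is proper and lower-bounded, and $\mathcal U$ is compact. The choices of $\bar v$ and $\epsilon$ give $\mathcal X\cup\mathcal U\subset\Omega:=\{V\le\bar v\}$.

*(Condition (4a))* On $\mathcal D$ we have $\sigma=1$ and $\theta V\ge\theta y^\top Qy\ge k$. Hence $W\ge V>0$.

*(Condition (4c))* Clearly $W(0)=-k<0$. On $\mathcal X\cap C^{-1}\mathcal Y$ we have $\sigma=0$ and $V\le y^\top Qy+1\le k$, so $W\le0$.

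*(Condition (4b))* Let $A_\epsilon:=A-\epsilon^{-1}BB^\top\Pi$. Then $CA_\epsilon x=Hy+e$, and (10) gives

$$2x^\top\Pi A_\epsilon x=-\kappa|e|^2-\epsilon|x|^2-\epsilon^{-1}|B^\top\Pi x|^2.$$

Therefore, for every $x$,

$$\nabla V^\top A_\epsilon x\le-|y|^2+2\|Q\||y||e|-\kappa|e|^2-\epsilon|x|^2. \tag{15}$$

Since $\kappa\ge\|Q\|^2$, the right side is at most $-\epsilon|x|^2$. Since $B^\top P=B^\top\Pi$, we have $A_\epsilon x=Ax$ on $\mathcal N$. Thus $V$ is a quadratic CLF.

On $\Omega$, Lemma 1 and (9) bound the contribution of the scaling factor:

$$\theta V\,\nabla\sigma^\top(Hy+e)\le\theta\bar v\ell\,|y||e|\le s\,\theta\bar v\ell\,|y||e|.$$

Add $s$ times (15) and use $2\sqrt\kappa=2\|Q\|+\theta\ell\bar v$. This yields

$$\nabla W^\top A_\epsilon x\le-s\big(|y|-\sqrt\kappa\,|e|\big)^2-s\epsilon|x|^2\le-\epsilon|x|^2\qquad\forall x\in\Omega. \tag{16}$$

By (5), this proves (13), and hence (4b) and the decrease condition in Definition 1.

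*(No other stationary point)* By (16), $\nabla W\neq0$ on $\Omega\setminus\{0\}$. This completes (i).

*(Necessity of (H))* By Lemma 3, (H) holds with $M=M_P$.

*(Necessity of (Z))* First,

$$\rho:=\sup\{|y|:\alpha y\in\mathcal S\text{ for all }\alpha\in[-1,1]\}<\infty.$$

Otherwise there are such points $y_j$ with $|y_j|\to\infty$ and $y_j/|y_j|\to\omega$, and the line $\mathbb R\omega$ lies in the closure of $\mathcal S$.

Fix a real $\xi\in\ker C$ and $R>0$. Take a function (3) that certifies $\{\alpha\xi:|\alpha|\le R\}$, and put $x(t):=e^{\hat At}\Gamma\xi$. By (12), $\alpha Cx(t)\in\mathcal S$ whenever $|\alpha|\le R$. Hence

$$|Cx(t)|\le\rho/R\qquad\forall t\ge0. \tag{17}$$

Let $(q,w)$ solve (6) with $\operatorname{Re}\lambda>0$. Since $q^*\Gamma=q^*$, we have $\frac{d}{dt}q^*x=\lambda q^*x+w^*Cx$ and $q^*x(0)=q^*\xi$. As $x(t)$ is bounded,

$$q^*\xi=-\int_0^\infty e^{-\lambda t}w^*Cx(t)\,dt. \tag{18}$$

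So $|q^*\xi|\le|w|\rho/(R\operatorname{Re}\lambda)$. The CLF may depend on $R$, but this bound does not involve the CLF. Letting $R\to\infty$ gives $q^*\xi=0$. Thus $q\in\operatorname{im}C^\top$, which is (Z).

For the last assertion of the theorem, note that $C^{-1}\mathcal Y$ contains $\ker C$, and also a compact set that $C$ maps onto $\mathcal Y$. ∎

### C. Scaling a Prescribed CLF

In Theorem 1 the CLF depends on $\mathcal X$. The next result tells when this can be avoided.

**Theorem 2.** Under the hypotheses of Theorem 1, let $\mathcal S$ be line-free and let $V$ be a given quadratic CLF. Every compact subset of $C^{-1}\mathcal Y$ is certified by some function (3) formed with this $V$ if and only if

$$CAx=0\quad\forall x\in\mathcal N\cap\ker C,\qquad e^{H_Pt}\mathcal Y\subset\mathcal S\quad\forall t\ge0. \tag{19}$$

In that case the function can be taken in the form (7), with $L_FW<0$ at every $x\in\mathbb R^n\setminus\{0\}$ where $L_GW=0$. □

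*Proof. (Necessity)* The second condition follows from Lemma 3. Let $\xi\in\mathcal N\cap\ker C$. Now $\hat A$ does not depend on $R$, so (17) gives $Ce^{\hat At}\xi\equiv0$. Differentiating at $t=0$ yields $CA\xi=0$.

*(Sufficiency)* For $x\in\mathcal N$, the vector $x-M_PCx$ lies in $\mathcal N\cap\ker C$. Hence $CAx=H_PCx$ on $\mathcal N$. Take $\sigma$ from Lemma 1 with $H=H_P$. Given a nonempty compact $\mathcal K\subset C^{-1}\mathcal Y$, choose $k>\max_{\mathcal K}V$ and $\theta=k/\min_{\mathcal D}V$. Then (4a) and (4c) hold, and on $\mathcal N\setminus\{0\}$,

$$L_FW=2(1+\theta\sigma)\,x^\top PAx+\theta V\,\nabla\sigma^\top H_Py<0.$$

∎

**Remark 1.** In the planar setting of [1], $\mathcal S=(d,\infty)$, $\mathcal N\cap\ker C=\{0\}$ and $H_P=-P_{12}/P_{22}<0$. So (19) holds for every quadratic CLF, and Theorem 2 gives a global decrease condition with any margin $\delta\in(0,|d|)$.

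By comparison, the parameter rules of [1] require $\delta>\gamma\ln(v_2/v_1)$. Here $\gamma=\sup_{\mathcal X}x_1$, $v_1=\min_{\mathcal D\cap\mathcal X}V$, and $v_2$ is the level to be covered. The initial set guaranteed there, $\{x\in\mathcal X:V\le v_2,\ x_1\ge d+\delta\}$, is empty once $\ln(v_2/v_1)\ge1+|d|/\gamma$.

Our decrease inequality at a point uses the invertibility of $g$ only at that point. So the weak CLBF property on $\mathcal X$ persists if, as in [1], $g$ is invertible only on $\mathcal X$. □

Recall that $(A,B,C)$ is *right invertible* if $\begin{bmatrix}A-\lambda I&B\\C&0\end{bmatrix}$ has full row rank for some $\lambda$. Its *zeros* are then the values of $\lambda$ at which this rank drops. A system with a vector relative degree $(r_1,\dots,r_m)$ is right invertible, and it has $\operatorname{rank}CAB=m$ exactly when all $r_i=2$.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold and that $(A,B,C)$ is right invertible.

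(a) Assume that no zero has positive real part. A compact set $\mathcal K$ is certifiable if and only if some Hurwitz matrix $H$ satisfies $e^{Ht}C\mathcal K\subset\mathcal S$ for all $t\ge0$.

(b) Let $\mathcal S$ be line-free and star-shaped. Every compact subset of $C^{-1}\mathcal S$ is certifiable if and only if no zero has positive real part. If $\mathcal S$ is bounded and such a zero exists, then some safe states cannot be steered safely to the origin by any input.

(c) Let $\mathcal S$ be line-free and star-shaped. A single quadratic CLF serves for all compact subsets of $C^{-1}\mathcal S$ if and only if $\operatorname{rank}CAB=m$ and every zero has negative real part. □

*Proof.* A number $\lambda$ is a zero exactly when (6) has a solution with $q\ne0$. If $a^*CA$ vanishes on $\ker C$, then $q=C^\top a$ solves (6) for every $\lambda$, so $a=0$ by right invertibility. This has two consequences.

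First, $CA\ker C=\mathbb R^m$. By adding vectors of $\ker C$ to the columns of a right inverse of $C$, we can therefore write any $m\times m$ matrix as $CAM$ with $CM=I$.

Second, a solution of (6) with $q\in\operatorname{im}C^\top$ has $q=0$. Hence (Z) is equivalent to the absence of zeros with positive real part.

*(a)* Use Lemma 3 for necessity. For sufficiency, use Theorem 1(i) with $\mathcal Y=C\mathcal K\cup\{0\}$ and $\mathcal X=\mathcal K\cup\{0\}$.

*(b)* The equivalence follows from (a) with $H=-I$ and from Theorem 1(ii). At a zero with positive real part, choose $q$ and a real $\xi\in\ker C$ with $q^*\xi\ne0$. Since $q^*B=0$, identity (18) holds along every bounded solution of (1) starting at $\xi$. If that solution is safe, then $|q^*\xi|\le|w|\sup_{\mathcal S}|y|/\operatorname{Re}\lambda$. This fails for large multiples of $\xi$.

*(c), necessity.* By Theorem 2, $CA$ vanishes on $\mathcal N_0:=\mathcal N\cap\ker C$. Since $\ker C=\mathcal N_0\oplus\operatorname{im}B$, we get $\operatorname{im}CAB=CA\ker C=\mathbb R^m$. Moreover, $\mathcal N_0$ is $\hat A$-invariant. If $q$ solves (6) with $\operatorname{Re}\lambda\ge0$, then $q^*(\hat A-\lambda I)$ vanishes on $\mathcal N_0$, where $\hat A-\lambda I$ is invertible by Lemma 3. So $q^*$ vanishes on $\mathcal N_0$, hence on $\ker C$, and $q=0$.

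*(c), sufficiency.* Take $H=-I$ and $E=CA+C$. In coordinates $x=(z,\eta)$ with $B=[0\ \ I]^\top$, write $\dot z=A_1z+A_2\eta$ and $E=[E_1\ \ J]$. Here $J=CAB$ has full row rank. Choose $K_0$ with $E_1+JK_0=0$, and let the columns of $J_\perp$ span $\ker J$.

The pair $(A_1+A_2K_0,\,A_2J_\perp)$ is stabilizable. Indeed, suppose that $q_1^*(A_1+A_2K_0)=\lambda q_1^*$ and $q_1^*A_2J_\perp=0$ with $\operatorname{Re}\lambda\ge0$. Then $q_1^*A_2=w^*J$ for some $w$, and $q=(q_1,0)$ satisfies $q^*B=0$ and $q^*(A-\lambda I)=w^*E$. Lemma 2(a) gives $q_1=0$.

Hence some $K$ satisfies $E_1+JK=0$ with $A_1+A_2K$ Hurwitz. Let $P_1>0$ be a strict Lyapunov matrix for $A_1+A_2K$. Then $V=z^\top P_1z+|\eta-Kz|^2$ is a quadratic CLF with $\mathcal N=\{\eta=Kz\}\subset\ker E$. Thus $CAx=-Cx$ on $\mathcal N$ and $H_P=-I$, so (19) holds for every $\mathcal Y$. ∎

## III. Application: Safe Feedback Linearization with a Single CLBF

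### A. CLBF-based Add-on Controller

Let $u_0$ be a locally Lipschitz baseline controller with $F(0)+G(0)u_0(0)=0$, such as a feedback linearizing law designed without regard to $\mathcal D$. With $W$ from Theorem 1(i), put

$$a:=L_FW+L_GW\,u_0+\tfrac\epsilon2|x|^2,\qquad b:=(L_GW)^\top.$$

We use the pointwise min-norm correction [12]:

$$u=u_0+u_{\rm safe},\qquad u_{\rm safe}:=\begin{cases}-\max\{a,0\}\,b/|b|^2,&b\ne0,\\0,&b=0.\end{cases} \tag{20}$$

**Corollary 2.** In the setting of Theorem 1(i), the feedback (20) is continuous on $\mathcal U$ and locally Lipschitz on $\mathcal U\setminus\{0\}$. The origin is exponentially stable. Every solution starting in $\mathcal U\supset\mathcal X\cap C^{-1}\mathcal Y$ exists for all $t\ge0$, avoids $\mathcal D$, and converges exponentially to the origin. □

*Proof.* The input $u_1:=g^{-1}(-f-\epsilon^{-1}B^\top\Pi_\epsilon x)$ produces $\dot x=A_\epsilon x$. By (16),

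$$a\le b^\top(u_0-u_1)-\tfrac\epsilon2|x|^2\qquad\text{on }\Omega.$$

Hence $|u_{\rm safe}|\le|u_0-u_1|$ on $\Omega$. Since $u_0(0)=u_1(0)$, the feedback is continuous at the origin. At any other point of $\mathcal U$, either $b\ne0$ or $a<0$, so (20) is Lipschitz nearby.

On $\mathcal U$ the closed loop satisfies $\dot W\le-\frac\epsilon2|x|^2$. Thus the compact set $\mathcal U$ is forward invariant, and it does not meet $\mathcal D$. By (14), $W+k$ lies between two positive definite quadratic forms, which gives exponential decay. ∎

### B. Examples

*Polyhedral workspace.* Consider $y^{(r)}=f(x)+g(x)u$ with $y,u\in\mathbb R^m$, $x=(y,\dots,y^{(r-1)})$ and $r\ge2$. This system is right invertible and has no zeros. Let $\mathcal S$ be a bounded open polytope with any number of facets. With $H=-I$, $Ex=\dot y+y$ and $\sigma$ from (8), Theorem 1 covers any compact set of safe states with one function. The multi-input design in [1] requires $r=2$ and at most $m$ linearly independent constraints. For $r\ge3$, Corollary 1(c) shows that the CLF must depend on the set to be covered.

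*An obstacle.* In the same system let $m=2$, and let $\mathcal S$ be the complement of the closed unit disc centered at $(2,0)$. The disc lies within radii $[1,3]$ and polar angles $[-\pi/6,\pi/6]$. Under $H=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}$, the orbit of $(9,0)$ crosses these radii at angles in $[\ln3,\ln9]$, so it misses the disc. By Corollary 1(a), every compact set of states with output $(9,0)$ is certifiable, although this point is hidden behind the obstacle. No set whose outputs include the whole circle $|y|=9$ is certifiable, because the backward orbit of $(2,0)$ under any Hurwitz flow meets that circle.

*More outputs than inputs.* Take a single chain $\dot x_i=x_{i+1}$, $\dot x_n=f+gu$ with $n\ge4$, and let $\mathcal S$ be bounded. For $y=(x_1,x_2)$, the space $(\lambda I-A)\ker C+\operatorname{im}B$ contains the coordinate vectors $e_2,\dots,e_n$, so (Z) holds. Condition (H) then asks that some flow $\dot y_1=y_2$, $\dot y_2=-h_1y_1-h_2y_2$ with $h_1,h_2>0$ keep $\mathcal Y$ inside $\mathcal S$. This is a planar test for every $n$. For $y=(x_1,x_3)$, the row vector $q^*=\lambda e_1^\top+e_2^\top$ solves (6) and violates (Z).

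## IV. Conclusion

For stabilizable linear systems with matched nonlinearities and line-free constraints on an output of relative degree at least 2, we characterized when an output scaling of a quadratic CLF covers arbitrarily large compact sets. Under the two conditions found, one Lyapunov equation and one Riccati equation give the CLBF. We also characterized when the CLF can be fixed beforehand. The results are semiglobal and assume unbounded inputs. They do not cover unmatched nonlinearities, and they do not describe the certifiable sets when (Z) fails.

## Appendix

*Proof of Lemma 1.* We use the integral construction of converse Lyapunov theory. Since $H$ is Hurwitz and $0\in\mathcal Y$, the set $\hat{\mathcal Y}:=\bigcup_{t\ge0}e^{Ht}\mathcal Y$ is a compact, forward invariant subset of $\mathcal S$. Choose a smooth $\psi:\mathbb R^m\to[0,1]$ that vanishes near $\hat{\mathcal Y}$ and equals $1$ outside a compact subset of $\mathcal S$. Define

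$$\beta(y):=\int_0^\infty\psi(e^{Ht}y)\,dt.$$

For $y$ in a bounded set, the integrand vanishes after a common finite time. So $\beta$ is smooth, and $\nabla\beta^\top Hy=-\psi\le0$. It vanishes on $\hat{\mathcal Y}$ and near the origin, and it is positive outside $\mathcal S$.

For large $|y|$, the bound $|e^{Ht}y|\ge e^{-\|H\|}|y|$ on $0\le t\le1$ gives $\beta(y)\ge1$. Hence $\beta_0:=\inf_{y\notin\mathcal S}\beta(y)>0$. Take $\sigma:=\chi(\beta/\beta_0)$. ∎

*Proof of Lemma 2.* (a) Since $E=C(A-\lambda I)+(\lambda I-H)C$ and $CB=0$, the vector $\tilde q:=q-C^\top w$ satisfies

$$\tilde q^*B=0,\qquad\tilde q^*(A-\lambda I)=w^*(\lambda I-H)C.$$

By hypothesis $\tilde q\in\operatorname{im}C^\top$, so $q=C^\top a$ for some $a$. Multiply $a^*C(A-\lambda I)=w^*E$ on the right by $M$. As $EM=0$, we get $a^*(H-\lambda I)=0$. Since $H$ is Hurwitz, $a=0$.

(b) Given (a), this is the perfect regulation property [10], [11]. We include a proof that allows zeros on the imaginary axis. By linear-quadratic theory,

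$$x_0^\top\Pi_\epsilon x_0=\min\int_0^\infty\big(\kappa|Ex|^2+\epsilon|x|^2+\epsilon|\nu|^2\big)\,dt,$$

where the minimum is over square-integrable pairs $(x,\nu)$ with $\dot x=Ax+B\nu$ and $x(0)=x_0$. It suffices to show that $\int_0^\infty|Ex|^2dt$ can be made arbitrarily small by such a pair. Then $x_0^\top\Pi_\epsilon x_0\to0$ for each $x_0$, and so $\Pi_\epsilon\to0$.

The case $E=0$ is trivial. Otherwise choose $E_0$ of full row rank with $E_0^\top E_0=E^\top E$. It has the same row space as $E$. By (a) and (Z), the pencil

$$\Lambda(\mu):=\begin{bmatrix}\mu I+A^\top&E_0^\top\\B^\top&0\end{bmatrix}$$

has full column rank whenever $\operatorname{Re}\mu<0$.

Fix $K$ with $A_K:=A+BK$ Hurwitz. For $\eta\in\mathcal L^2(0,\infty)$, the input $\nu=Kx+\eta$ gives a square-integrable pair with $E_0x=E_0e^{A_Kt}x_0+T\eta$. Here $T$ is convolution with $E_0e^{A_Kt}B$. It remains to prove that $T$ has dense range in $\mathcal L^2$.

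Let $w\in\mathcal L^2$ be orthogonal to this range, and set

$$q(t):=\int_t^\infty e^{A_K^\top(\tau-t)}E_0^\top w(\tau)\,d\tau.$$

Then $q\in\mathcal L^2$, and orthogonality means $B^\top q\equiv0$. Consequently $\dot q=-A^\top q-E_0^\top w$. The Laplace transform $Z$ of $(q,w)$ therefore satisfies

$$\Lambda(\mu)Z(\mu)=\begin{bmatrix}q(0)\\0\end{bmatrix},\qquad\operatorname{Re}\mu>0.$$

Since $\Lambda$ has a rational left inverse, $Z$ is rational, and the identity holds between rational functions. If $Z$ had a pole at $\mu_0$ with $\operatorname{Re}\mu_0<0$, its leading Laurent coefficient would lie in $\ker\Lambda(\mu_0)=\{0\}$, which is impossible. On the other hand, a rational Laplace transform of an $\mathcal L^2$ function is strictly proper and has no poles in the closed right half-plane. Thus $Z=0$, and so $w=0$. ∎
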